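# Sharp Rates for Bayes-Optimal Coexistence in Trainable-Feature Decoder-Only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-coexistence gap $\Delta$ is the least excess risk a model must accept on a rule in order to reproduce $m$ exceptional facts exactly. For a one-layer causal decoder, Saravanan (2026) bounded $\Delta$ by roughly $me^{-25d_\perp/128}$, using $d_\perp$ spare attention heads and $3m$ ReLU units. We show that the gap of the same class is superexponentially small. With $K$ spare heads, token dimension $d$, norm budget $B$ and $W\ge m$ units,
$$\log(1/\Delta)\gtrsim \min(K,d)\log(BW/m)+\min(d,Kd/m)$$
as soon as the right side exceeds a constant multiple of $\log m$. A converse over all trainable parameters matches this up to a constant factor whenever $BW/m$ is at least a fixed power of $mK$. On the linear residual representation of the earlier construction we also find the leading constant, including at widths far below $m$. There $\log(1/\Delta)=(1+o(1))\,d_\perp/(2\ell)$, where the integer $\ell\approx\lceil m/W\rceil$ counts facts per unit, provided $d_\perp/\ell\gg\log(mWBd_\perp)$.

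## 1. Introduction

A model that stores an exception to a rule must depart from the rule somewhere. The size of that departure determines whether memorization is harmless, and its location in the network determines whether a stored fact can later be removed.

Farné et al. (2026) introduced a solvable model of this problem, and Nichani et al. (2024) and Garcia et al. (2026) studied how many facts a transformer can store. Saravanan (2026) proved that a decoder with trainable attention can interpolate arbitrary bounded facts at exponentially small excess risk, while its tangent model needs a large effective dimension to do so. That work has no lower bound for the trainable class. It leaves open whether exponential decay is the true rate, and whether the number of ReLU units must be proportional to the number of facts.

Both answers are negative. Attention heads can supply a strongly convex feature, with which one ReLU unit confines a fact to a small ball. This gives a superexponential rate, and we prove a matching converse. With the linear residual heads of the earlier construction the rate is only exponential. We compute its leading constant, which is a step function of the width. The main tool is a rigidity lemma: a shallow ReLU network with tiny Gaussian norm is uniformly close to a sum of its high-threshold units.

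## 2. Setup and Objectives

We use the model of Saravanan (2026, Appendices B and D). An input $X=(x_1,\dots,x_L)$, $L\ge2$, consists of independent $\mathcal N(0,I_d)$ tokens, and $\tilde x_t=(x_t,e_t)\in\mathbb R^{d+L}$ appends the position. A head with parameters $q,k,v\in\mathbb R^{d+L}$ outputs
$$\sum_{t=1}^{L-1}\psi\big(\langle q,\tilde x_L\rangle\langle k,\tilde x_t\rangle\big)\,\langle v,\tilde x_t\rangle. \tag{1}$$
Let $A(X)\in\mathbb R^H$ collect the outputs of $H$ heads, and let $\sigma$ be the ReLU. The class $\mathcal T_{\rm dec}(H,W,B)$ consists of the predictors
$$f(X)=c_0+\langle w_0,A(X)\rangle+\sum_{j=1}^W\alpha_j\,\sigma\big(\langle b_j,A(X)\rangle-\tau_j\big) \tag{2}$$
in which each parameter vector and each scalar has Euclidean norm at most $B$.

The rule is $f^\star=\langle\beta^\star,S^\star\rangle$, where $S^\star(X)\in\mathbb R^r$ is the output of $r$ teacher heads. Responses are $f^\star(X)$ plus independent centered noise, so the excess squared risk of $f$ is $\|f-f^\star\|_{L^2(P_X)}^2$. A fact set $F_m=\{(X^\mu,\xi^\mu)\}_{\mu\le m}$ has i.i.d. locations $X^\mu\sim P_X$ and residuals $\delta_\mu=\xi^\mu-f^\star(X^\mu)$.

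**Definition 2.1 (Bayes-coexistence gap).** With $\inf\varnothing=+\infty$,
$$\Delta_{F_m}(\mathcal T)=\inf\big\{\|f-f^\star\|^2_{L^2(P_X)}:\ f\in\mathcal T,\ f(X^\mu)=\xi^\mu\text{ for all }\mu\big\}.$$

**Definition 2.2 (Residual classes).** Fix $0<\delta_0\le B_\delta$. The vector $\delta$ is *admissible* if $\|\delta\|_\infty\le B_\delta$. It is *nondegenerate* if also $\min_\mu|\delta_\mu|\ge\delta_0$.

**Definition 2.3 (Split class).** Let $U\in\mathbb R^{d\times d_\perp}$ have orthonormal columns, orthogonal to the content parts (the first $d$ coordinates) of all teacher vectors. Put $Z^\perp(X)=\gamma_\psi U^\top x_1$, where $\gamma_\psi$ is a fixed nonzero value of $\psi$. The class $\mathcal T_{\rm split}(d_\perp,W,B)$ consists of the predictors (2) with the heads frozen at $A=(S^\star,Z^\perp)$.

The split class lies in $\mathcal T_{\rm dec}(r+d_\perp,W,B)$ once $B$ exceeds a constant. Saravanan's predictor belongs to it. His main theorem (Theorem 3.2) assumes $H\ge r+d_\perp$, $W\ge3m$ and a budget of order at least $\sqrt{d_\perp}$. It gives, with probability at least $1-2m^2e^{-d_\perp/128}$,
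$$\Delta_{F_m}(\mathcal T_{\rm dec})\le\|\delta\|_\infty^2\big[me^{-25d_\perp/128}+m(m-1)e^{-75d_\perp/224}\big]. \tag{3}$$

Below, $c,C,B_0$ are positive constants that do not depend on $d,d_\perp,m,H,W,B$. Probabilities are over the fact locations, and each conclusion holds simultaneously for all residual vectors of the stated kind.

## 3. Main Results

For $W\ge m$ put
$$K=H-r,\qquad \Gamma=B^2\lfloor W/m\rfloor,\qquad \Xi=\min(K,d)\log\Gamma+\min(d,Kd/m). \tag{4}$$

**Theorem 3.1 (Superexponential coexistence).** *Suppose $K\ge2L$, $W\ge m$, $B\ge B_0$ and $\log m\le c\,\Xi$. With probability at least $1-e^{-c\Xi}$, every admissible $\delta$ satisfies*
$$\Delta_{F_m}\big(\mathcal T_{\rm dec}(H,W,B)\big)\le\|\delta\|_\infty^2\,e^{-c\,\Xi}. \tag{5}$$

Under the hypotheses of (3), $\Xi\gtrsim d_\perp\log d_\perp$ for large $d_\perp$. In the same class, therefore, the gap and the failure probability both fall to $e^{-cd_\perp\log d_\perp}$, and the number of facts may be as large as $e^{cd_\perp\log d_\perp}$.

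**Theorem 3.2 (Trainable-feature converse).** *Let $H,W\ge1$ and $B\ge2$. With probability at least $1-e^{-(d+Lm)/2}$, every nondegenerate $\delta$ satisfies*
$$\Delta_{F_m}\big(\mathcal T_{\rm dec}(H,W,B)\big)\ge\exp\Big(-C\big[\min(H,d)\log(BWH)+\min(d,Hd/m)\big]\Big). \tag{6}$$

**Corollary 3.3 (Order of the exponent).** *Fix $\varepsilon_0>0$. Assume the hypotheses of Theorem 3.1 and $\Gamma\ge(mH)^{\varepsilon_0}$. On the events of the two theorems, every nondegenerate $\delta$ satisfies*
$$\log\frac1{\Delta_{F_m}(\mathcal T_{\rm dec}(H,W,B))}\asymp\Xi,$$
*with constants that may also depend on $\varepsilon_0$.*

We turn to the split class and allow $W<m$. Let $m_+$ and $m_-$ count the nonnegative and negative residuals. For $W\ge2$, define the *load*
$$\ell=\min\big\{i\ge1:\ \lceil m_+/i\rceil+\lceil m_-/i\rceil\le W\big\}. \tag{7}$$
It satisfies $\lceil m/W\rceil\le\ell\le\lceil m/(W-1)\rceil$, and $\ell=1$ exactly when $W\ge m$.

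**Theorem 3.4 (Exact exponent on the split representation).** *Let $W\ge2$, $B\ge B_0d_\perp^{1/4}$ and $N=mWBd_\perp$. With probability at least $1-C/d_\perp$, every nondegenerate $\delta$ with $d_\perp/\ell\ge C\log N$ satisfies*
$$\left|\,\log\frac1{\Delta_{F_m}(\mathcal T_{\rm split}(d_\perp,W,B))}-\frac{d_\perp}{2\ell}\,\right|\le C\sqrt{\frac{d_\perp}{\ell}\log N}. \tag{8}$$
*The implied upper bound on the gap holds for admissible $\delta$ as well.*

When $W\ge m$ and $\log N=o(d_\perp)$, the optimal replacement for $25/128$ on this representation is thus $1/2$. Further units do not improve it. At smaller widths the constant steps through $1/4,1/6,1/8,\dots$. If $d_\perp$ exceeds a large multiple of $\log N$, then $O(1+m\log N/d_\perp)$ units already give a gap of at most $1/N$.

**Corollary 3.5 (Deletability at minimal width).** *Let $K\ge2L$, $B\ge B_0$, and $m\le M:=B^{\min(K,d)/24}$. With probability at least $1-1/M$, every admissible $\delta$ has an interpolant in $\mathcal T_{\rm dec}(H,m,B)$ with excess risk at most $\|\delta\|_\infty^2/M$ and the following property. For any $\mathcal S\subseteq[m]$, setting $\alpha_\mu=0$ for $\mu\in\mathcal S$ returns those facts to their rule values, and keeps the other facts and the risk bound. Taking $\mathcal S=[m]$ gives $f^\star$. If all $\delta_\mu\ne0$, no smaller width allows every subset of facts to be deleted by zeroing output coefficients.*

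## 4. Proof Roadmap and Implications

The two terms of $\Xi$ come from two constructions. Appendix C uses curved heads to place each fact in a ball of small volume. Appendix D places groups of facts in distant half-spaces, where the Gaussian density is small. Appendix E takes the better of the two.

Appendix F bounds the same two effects for an arbitrary decoder. It sees only $O(H)$ token directions, and in those directions it stays away from the rule on a ball around each fact. Appendix G proves the rigidity lemma. On the split representation, the lemma forces every near-optimal interpolant to cover the facts by distant half-spaces, and counting these gives (8). Appendix H treats deletion.

Independence of the rule and fact features plays no part in Theorem 3.1. The curvature of the features matters more: at subexponential width and budget, no ReLU readout of the split representation can achieve a gap below $e^{-(1/2+o(1))d_\perp}$.

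## A. Novelty Boundary and Relation to Prior Theory

### A.1. Relation to the Original Coexistence Theorem

The model, the gap, the split representation, the position-selective linear head and deletion by zeroing coefficients all come from Saravanan (2026). To our knowledge, (3) is the best previous bound for this model. The new results are the superexponential rate, its converse, and the exact exponent (8).

### A.2. Relation to Memorization and Interpolation Theory

Serving many points with one unit goes back to Baum (1988) and was extended to real labels by Bubeck et al. (2020). The closest predecessor of Appendix D is the construction of Bubeck et al. (2021), which covers groups of points by spherical caps at widths down to order $m\log m/d$. We track the leading constant of the threshold and make the construction uniform over real residuals. For this we use a dual certificate in the manner of Candès & Tao (2005), with the block decomposition of Candès et al. (2006).

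Bubeck et al. (2021) and Shmalo (2026) study lower bounds on the Lipschitz constant of an interpolant. Ghosh & Belkin (2022) bound the excess risk of predictors that are linear in fixed features. Neither kind of bound implies Theorem 3.2 or 3.4.

### A.3. Relation to the Geometry of Shallow Networks

Balls become half-spaces after a convex coordinate is appended. This lifting is classical (Cover, 1965), and we use its Bregman form (Boissonnat et al., 2010). Appendix C realizes it within the budget for every permitted score map.

Restricting a ReLU network to a random line and clustering nearly equal units is an idea we take from Chen et al. (2021), who use it for learning from queries. Lemma G.1 turns it into a pointwise estimate with the sharp Gaussian exponent. Finite width matters in that lemma: Wojtowytsch (2022) constructs infinitely wide bumps, supported in the unit ball, whose total weight is only linear in the dimension.

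### A.4. Summary Table

| Quantity | Saravanan (2026) | This paper |
|---|---|---|
| Gap at $K=d_\perp$, $B\asymp\sqrt{d_\perp}$ | $\lesssim me^{-25d_\perp/128}$ | $\lesssim e^{-cd_\perp\log d_\perp}$ |
| Facts allowed there | fewer than $e^{d_\perp/256}$ | up to $e^{cd_\perp\log d_\perp}$ |
| Budget required | order $\sqrt{d_\perp}$ | constant (Theorem 3.1) |
| Leading exponent, split class | at least $25d_\perp/128$ if $W\ge3m$ | exactly $d_\perp/(2\ell)$ |
| Width for deletion by zeroing | $3m$ | $m$, which is minimal |
| Converse | tangent class | whole trainable class |

### A.5. Claims Not Made

Like (3), our theorems concern representability under Gaussian inputs, and say nothing about training algorithms. We do not determine the leading constant in Corollary 3.3. Without its condition on $\Gamma$, the exponents in (5) and (6) can differ by a factor of order $\log(BWH)/\log\Gamma$. For $W<m$, we prove sharpness only for the split class.

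## B. Formal Assumptions and Gaussian Estimates

### B.1. Standing Assumptions

**Assumption B.1.** The score map $\psi$ is $C^2$ and not identically zero, with $\psi(0)=0$ and $|\psi'|+|\psi''|\le B_\psi$. The teacher's head vectors and coefficients are bounded by $B_\star$.

These are the assumptions behind (3). Constants may depend on $L,r,\psi,\gamma_\psi,B_\star,B_\delta$ and, in converses, on $\delta_0$. Unnumbered constants may change between occurrences, and $B_0$ is taken sufficiently large.

In every construction the first $r$ heads copy the teacher, $w_0=(\beta^\star,0)$ and $c_0=0$. Unused heads and units are zero. The sum of the ReLU units is then exactly $g=f-f^\star$.

### B.2. Gaussian Estimates

We quote the following from Davidson & Szarek (2001, Theorem II.13). If $\mathbf Z$ is a $D\times s$ matrix of independent standard Gaussians and $t\ge0$, then each of the events
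$$\max_{\|a\|=1}\|\mathbf Za\|>\sqrt D+\sqrt s+t,\qquad \min_{\|a\|=1}\|\mathbf Za\|<\sqrt D-\sqrt s-t \tag{9}$$
has probability at most $e^{-t^2/2}$.

**Lemma B.2 (Small balls and tails).** *Let $y\sim\mathcal N(0,I_n)$.*

1. *For $a\in\mathbb R^n$ and $\varrho>0$, $\ \mathbb P(\|y-a\|\le\varrho)\le(e\varrho^2/n)^{n/2}$.*
2. *For $R^2\ge8$, $\ \mathbb E\big[(\|y\|/R)^4\,\mathbf 1\{\|y\|>R\}\big]\le2^{n/2}e^{-R^2/4}$.*
3. *If $p$ is affine and $\mathbb E\,p(y)^2=\nu^2>0$, then $\mathbb P(|p(y)|\le\zeta)\le4\zeta/\nu$ for all $\zeta>0$.*

*Proof.* (1) For $\theta>0$, the probability is at most $e^{\theta\varrho^2/2}\,\mathbb Ee^{-\theta\|y-a\|^2/2}\le e^{\theta\varrho^2/2}\theta^{-n/2}$. Take $\theta=n/\varrho^2$.

(2) For $x=\|y\|^2/R^2>1$ we have $x^2\le e^{2(x-1)}\le e^{(\|y\|^2-R^2)/4}$. Also $\mathbb Ee^{\|y\|^2/4}=2^{n/2}$.

(3) Assume $\zeta\le\nu/4$. If the standard deviation of $p(y)$ is at least $\nu/2$, its density is at most $1/\nu$. Otherwise its mean exceeds $\sqrt3\nu/2$ in absolute value, so $[-\zeta,\zeta]$ is at distance at least $\nu/2$ from the mean. At distance $x$ from its mean, any Gaussian density is at most $1/(x\sqrt{2\pi e})$, which is again at most $1/\nu$. If the variance is zero, the probability is zero. □

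## C. Fact Localization with Curved Heads

### C.1. A Strongly Convex Attention Feature

Since $\psi^2$ is not constant, there is a $\rho$ with $\gamma:=\psi(\rho)\ne0$ and $\gamma':=\psi'(\rho)\ne0$. Given $R\ge1$, put
$$\epsilon=\frac{|\gamma'|}{3B_\psi R}\le1,\qquad \phi(s)=\frac{s\,(\psi(\rho+\epsilon s)-\gamma)}{\gamma'\epsilon}.$$

**Lemma C.1 (Linear and curved heads).** *We have $\phi(0)=\phi'(0)=0$, $\ |\phi(s)|\le Cs^2$ on $\mathbb R$, and $1\le\phi''\le3$ on $[-R,R]$. Moreover, let $u\in\mathbb R^d$, $q=(0,e_L)$ and $v=(u,0)$.*

1. *The key $k=(0,\rho e_t)$, with $t<L$, gives the output $\gamma\langle u,x_t\rangle$.*
2. *The key $k=(\epsilon u,\rho\mathbf 1)$ gives the output $\sum_{t<L}\big[\gamma\langle u,x_t\rangle+\gamma'\epsilon\,\phi(\langle u,x_t\rangle)\big]$.*

*Proof.* The Lipschitz bound on $\psi$ gives $|\phi(s)|\le B_\psi s^2/|\gamma'|$, and hence the values at zero. Next,
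$$\phi''(s)=\frac{2\psi'(\rho+\epsilon s)+\epsilon s\,\psi''(\rho+\epsilon s)}{\gamma'},$$
so $|\phi''(s)-2|\le3B_\psi\epsilon|s|/|\gamma'|\le1$ on $[-R,R]$. Both head formulas follow by substitution in (1), using $\langle q,\tilde x_L\rangle=1$ and $\psi(0)=0$. □

### C.2. Ball Localizers

**Proposition C.2 (Curved fact bumps).** *Let $K\ge L$, $W\ge m$ and $B\ge B_0$. Put*
$$p=\min(\lfloor K/L\rfloor,d),\qquad n=(L-1)p,\qquad\vartheta=\Big(\frac{C\log\Gamma}{\Gamma}\Big)^{n/2}.$$
*With probability at least $1-m^2\vartheta$, there are functions $h_1,\dots,h_m$, depending only on the locations, such that*
$$h_\mu(X^\nu)=\mathbf 1\{\mu=\nu\},\qquad\|h_\mu\|_{L^2(P_X)}^2\le\vartheta.$$
*For every admissible $\delta$, the predictor $f^\star+\sum_\mu\delta_\mu h_\mu$ belongs to $\mathcal T_{\rm dec}(H,W,B)$, with $\lfloor W/m\rfloor$ units computing each term $\delta_\mu h_\mu$.*

*Proof.* **Step 1: Features.** Set $R^2=12n\log\Gamma$. Let $y=y(X)\sim\mathcal N(0,I_n)$ list the first $p$ coordinates of each of $x_1,\dots,x_{L-1}$, and write $y^\mu=y(X^\mu)$. For each of the first $p$ coordinate vectors $u$, use the $L-1$ linear heads and the curved head of Lemma C.1. This takes $Lp\le K$ heads, whose parameters are bounded by a constant.

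The linear heads output the numbers $\gamma y_i$. The sum of the curved heads minus the sum of the linear heads is $\gamma'\epsilon\,\Phi(y)$, where $\Phi(y)=\sum_i\phi(y_i)$.

Suppose $\|y^\mu\|\le R$, and define the Bregman divergence
$$V_\mu(y)=\Phi(y)-\Phi(y^\mu)-\langle\nabla\Phi(y^\mu),y-y^\mu\rangle.$$
Lemma C.1 gives $\|\nabla\Phi(y^\mu)\|\le3R$ and $0\le V_\mu(0)\le\frac32R^2$, and also
$$V_\mu(y)\ge\tfrac12\|y-y^\mu\|^2\ \text{ if }\|y\|\le R,\qquad |V_\mu(y)|\le C\|y\|^2\ \text{ if }\|y\|>R. \tag{10}$$
We can write $V_\mu(y(X))=\langle a_\mu,A(X)\rangle+V_\mu(0)$, where $a_\mu$ has at most $2n$ nonzero entries, each of size at most $CR$. Since $n\le R^2$, both $\|a_\mu\|$ and $V_\mu(0)$ are at most $C_1R^2$ for a constant $C_1$.

**Step 2: Units and budget.** Let $J=\lfloor W/m\rfloor$, and put
$$\lambda=\frac{\Gamma}{2B_\delta C_1R^2},\qquad h_\mu=\sigma(1-\lambda V_\mu).$$
Then $\delta_\mu h_\mu$ is the sum of $J$ identical units with
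$$\alpha=B\operatorname{sgn}\delta_\mu,\qquad b=-\frac{|\delta_\mu|\lambda}{JB}\,a_\mu,\qquad\tau=\frac{|\delta_\mu|}{JB}\big(\lambda V_\mu(0)-1\big).$$
Because $\Gamma=JB^2$, we have $\|b\|\le B/2$ and $|\tau|\le\max(B/2,B_\delta/B)\le B$.

**Step 3: Population mass.** Put $\varrho^2=2/\lambda=Cn\log\Gamma/\Gamma$. By (10), $0\le h_\mu\le\mathbf 1\{\|y-y^\mu\|<\varrho\}$ when $\|y\|\le R$. Elsewhere $h_\mu\le C\Gamma\|y\|^2/R^2$. Lemma B.2 now yields
$$\|h_\mu\|_{L^2(P_X)}^2\le(e\varrho^2/n)^{n/2}+C\,\Gamma^2\,2^{n/2}\,\Gamma^{-3n}\le\vartheta.$$

**Step 4: Interpolation.** Clearly $h_\mu(X^\mu)=1$. Suppose all $\|y^\mu\|\le R$ and all pairwise distances between the $y^\mu$ are at least $\varrho$. Then $h_\mu(X^\nu)=0$ for $\nu\ne\mu$, by Step 3. By Lemma B.2, these conditions fail with probability at most
$$m\,2^{n/2}\Gamma^{-3n}+\binom m2(e\varrho^2/n)^{n/2}\le m^2\vartheta.\qquad\square$$

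Since $n\ge\min(K,d)/4$ and $\Gamma\ge B_0^2$, a large enough $B_0$ gives
$$\vartheta\le\Gamma^{-n/4}\le\Gamma^{-\min(K,d)/16}. \tag{11}$$

## D. Grouped Fact Localization with Linear Heads

### D.1. A Uniform Geometric Event

Let $z^1,\dots,z^m$ be independent $\mathcal N(0,I_D)$ vectors, forming the columns of $\mathbf Z$. Let $\mathcal E_\omega$ be the event that, for every $s\ge1$ and every $a\in\mathbb R^m$ with at most $s$ nonzero entries,
$$(\sqrt D-\omega\sqrt s)\|a\|\le\|\mathbf Za\|\le(\sqrt D+\omega\sqrt s)\|a\|. \tag{12}$$

**Lemma D.1.** *If $0<\eta\le1$ and $\omega=1+\sqrt{2\log(4m/\eta)}$, then $\mathbb P(\mathcal E_\omega)\ge1-\eta$.*

*Proof.* Apply (9), with $t=(\omega-1)\sqrt s$, to each of the at most $m^s$ supports of size $s$. The total failure probability is at most $2\sum_{s\ge1}(\eta/4)^s\le\eta$. □

### D.2. One Half-Space per Group

In this subsection $\ell$ is any positive integer with $\sqrt{D/\ell}\ge15\omega$, and $\mathcal E_\omega$ is assumed to hold.

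**Lemma D.2 (Group certificate).** *Let $G\subseteq[m]$, $1\le|G|\le\ell$, and $y\in[1,2]^G$. There is a $w\in\mathbb R^D$ with*
$$\langle w,z^\mu\rangle=y_\mu\ \ (\mu\in G),\qquad|\langle w,z^\nu\rangle|\le1\ \ (\nu\notin G),\qquad\|w\|\le M:=\frac{\|y\|_\infty}{\sqrt{D/\ell}-5\omega}.$$

*Proof.* Let $s_0=\sqrt D-5\omega\sqrt\ell\ge\frac23\sqrt D$. By (12), vectors with at most $17\ell$ nonzero entries satisfy $s_0\|a\|\le\|\mathbf Za\|\le2s_0\|a\|$.

Take any $a\in\mathbb R^m$. Order the indices outside $G$ by decreasing $|a_\nu|$, and cut them into consecutive blocks $G_1,G_2,\dots$ of size $16\ell$, the last possibly smaller. Each entry in $G_{i+1}$ is bounded by the mean magnitude in $G_i$. Hence $\sum_{i\ge2}\|a_{G_i}\|\le\|a_{G^c}\|_1/(4\sqrt\ell)$, and
$$\|\mathbf Za\|\ge s_0\|a_{G\cup G_1}\|-\frac{s_0}{2\sqrt\ell}\|a_{G^c}\|_1.$$
Multiplying by $M=\|y\|_\infty\sqrt\ell/s_0$ and using $\|y\|_\infty\le2$ gives
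$$M\|\mathbf Za\|\ge\langle y,a_G\rangle-\|a_{G^c}\|_1.$$
The left side is the maximum of $\langle a,\cdot\rangle$ over $\{\mathbf Z^\top w:\|w\|\le M\}$. The right side is its minimum over $\{y\}\times[-1,1]^{G^c}$. No hyperplane strictly separates these two compact convex sets, so they intersect. □

**Proposition D.3 (Grouped fact bumps).** *Let $\kappa\ge1$ and $T=(\sqrt{D/\ell}-5\omega)/(1+1/\kappa)$. For every $\delta\in\mathbb R^m$ there is a function*
$$g(z)=\kappa\|\delta\|_\infty\sum_G\pm\,\sigma(\langle w_G,z\rangle-1),\qquad\|w_G\|\le1,$$
*with $\lceil m_+/\ell\rceil+\lceil m_-/\ell\rceil\le m$ terms, such that $g(z^\mu)=\delta_\mu$ for all $\mu$ and*
$$\mathbb E_{z\sim\mathcal N(0,I_D)}\,g(z)^2\le(m\kappa\|\delta\|_\infty)^2e^{-T^2/2}.$$

*Proof.* Assume $\delta\ne0$. Split the facts with nonnegative residuals and those with negative residuals separately into groups of size at most $\ell$. Apply Lemma D.2 to each group with $y_\mu=1+|\delta_\mu|/(\kappa\|\delta\|_\infty)$, and give its term the sign of the group. That term equals $\delta_\mu$ at the facts of its group and zero at all others.

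We have $\|w_G\|\le1/T\le1$. So $\sigma(\langle w_G,z\rangle-1)$ is stochastically dominated by $\sigma(Z_0-T)$, where $Z_0$ is standard normal. Finally,
$$\mathbb E\,\sigma(Z_0-T)^2=\int_0^\infty x^2\,\frac{e^{-(x+T)^2/2}}{\sqrt{2\pi}}\,dx\le e^{-T^2/2},$$
and the triangle inequality completes the proof. □

## E. Proof of the Main Upper Theorem

*Proof of Theorem 3.1.* One of the two terms of $\Xi$ is at least $\Xi/2$.

**Case 1: $\min(K,d)\log\Gamma\ge\Xi/2$.** By (11), $\vartheta\le e^{-\Xi/32}$. Proposition C.2 and the triangle inequality give a gap of at most $\|\delta\|_\infty^2m^2\vartheta$, outside an event of probability $m^2\vartheta$. If $c\le1/96$, then $m^2\vartheta\le e^{-c\Xi}$.

**Case 2: $\min(d,Kd/m)\ge\Xi/2$.** Use Appendix D with
$$D=d,\quad z^\mu=x_1^\mu,\quad\ell=\lceil2m/K\rceil,\quad\eta=e^{-c\Xi},\quad\kappa=1.$$
Since $\ell\le3\max(1,m/K)$, we have $d/\ell\ge\Xi/6$. Also $\omega\le1+\sqrt{4c\Xi+3}$ and $\Xi\ge2\log B_0$. Hence $\sqrt{d/\ell}\ge15\omega$ when $c$ is small and $B_0$ is large. It follows that $T\ge\frac13\sqrt{d/\ell}$, so $T^2/2\ge\Xi/108$.

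The number of groups in Proposition D.3 is at most $m\le W$. It is also at most $m/\ell+2\le K/2+2\le K$. Give each group the linear head $\gamma\langle w_G,x_1\rangle$ of Lemma C.1, and one unit that reads this head with weight $1/\gamma$, threshold $1$ and output coefficient $\pm\|\delta\|_\infty$. All parameters are bounded by a constant.

On $\mathcal E_\omega$, the gap is thus at most $\|\delta\|_\infty^2m^2e^{-\Xi/108}$. This gives (5) when $c\le1/324$. □

## F. Trainable-Feature Converse

*Proof of Theorem 3.2.* Let $\mathbf X$ be the $Lm\times d$ matrix of all fact tokens. By (9), $\|\mathbf X\|_{\rm op}^2\le9(d+Lm)$ with the stated probability. Work on this event. Let $f$ be any interpolant in the class, and let $g=f-f^\star$.

**Step 1: A fact with small projection.** Choose a subspace $\mathcal U\subseteq\mathbb R^d$ of dimension $p=\min(d,3(H+r))$ that contains the content parts of all student and teacher head vectors. Let $P$ project each token onto $\mathcal U$. Then $g(X)=g(PX)$. For a fresh input, $PX$ is standard Gaussian in $\mathcal U^L$, whose dimension is $n=Lp\le C\min(H,d)$.

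The matrix $\mathbf XP$ has rank at most $\min(p,Lm)$. Therefore
$$\sum_\mu\|PX^\mu\|^2=\|\mathbf XP\|_F^2\le9\min(p,Lm)(d+Lm).$$
So there is a fact $\mu$ for which $M:=\|PX^\mu\|+2$ satisfies
$$M^2\le C\big[n+\min(d,Hd/m)\big]. \tag{13}$$
This argument allows $P$ to depend on the facts.

**Step 2: A ball of errors.** On the unit ball of $\mathcal U^L$ about $PX^\mu$, every augmented token has norm at most $M$. Differentiate (1), using $|\psi(s)|\le B_\psi|s|$ and $|\psi'|\le B_\psi$. This shows that each student head is $3LB_\psi B^3M^2$-Lipschitz on the ball. The same holds for the teacher heads with $B_\star$ in place of $B$.

The map (2) is $(B+WB^2)$-Lipschitz in $A$. Hence $g$ is $\lambda$-Lipschitz on the ball, with $\lambda=CW\sqrt HB^5M^2$, and we may assume $\lambda\ge\delta_0$. Since $|g(PX^\mu)|\ge\delta_0$, we have $|g|\ge\delta_0/2$ within distance $\varrho=\delta_0/(2\lambda)$ of $PX^\mu$.

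**Step 3: Its mass.** This smaller ball contains a cube of side $\varrho/\sqrt n$, on which the Gaussian density is at least $(2\pi)^{-n/2}e^{-M^2/2}$. Thus
$$\|g\|_{L^2(P_X)}^2\ge\frac{\delta_0^2}4\Big(\frac{\varrho}{\sqrt{2\pi n}}\Big)^ne^{-M^2/2}.$$
Using $n\le CH$ and $n\log M^2\le n\log n+M^2$, we obtain
$$\log\big(1/\|g\|_{L^2(P_X)}^2\big)\le Cn\log(BWH)+\tfrac32M^2.$$
Together with (13), this proves (6). □

*Proof of Corollary 3.3.* We have $H\le(r+1)K$ and $BWH\le2\Gamma mH\le2\Gamma^{1+1/\varepsilon_0}$. The exponent in (6) is therefore $O(\Xi)$. The opposite bound is (5), where the factor $\|\delta\|_\infty^2$ is absorbed because $\Xi\ge2\log B_0$. □

## G. Exact Exponent on the Split Representation

### G.1. Rigidity of Networks with Small Gaussian Norm

Write $\|h\|_2$ for the $L^2$ norm under $\mathcal N(0,I_D)$. Constants in this subsection are absolute.

**Lemma G.1 (Rigidity).** *Let $Q$ be sufficiently large, and let*
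$$h(z)=h_0(z)+\sum_{j=1}^Wc_j\,\sigma(\langle u_j,z\rangle-t_j),\qquad z\in\mathbb R^D,$$
*where $h_0$ is affine, $\|u_j\|=1$, $t_j\ge0$, and $W$, $D$, $\sum_j|c_j|$ are at most $Q$. Suppose that $2\sqrt{\log Q}\le T\le Q$ and*
$$\|h\|_2^2\le Q^{-56}e^{-(T+2)^2/2}.$$
*Then there is a set $I\subseteq\{j:t_j\ge T\}$ such that*
$$\Big|h(z)-\sum_{j\in I}c_j\,\sigma(\langle u_j,z\rangle-t_j)\Big|\le\frac1Q\qquad\text{whenever }\|z\|\le Q.$$

*Proof.* **Step 1: Clusters.** Put $\theta_j=(u_j,t_j)$. Link $i$ and $j$ if $\min_\pm\|\theta_i\pm\theta_j\|\le Q^{-7}$. In each connected component $\mathcal C$, choose a member $(u,t)$. Up to sign, every $\theta_j$ in $\mathcal C$ is within $Q^{-6}$ of it.

Let $I$ be the union of the components with $t>T+1$. Their members have $t_j\ge T$. Call the other components *near*.

Because $\sigma(x)=x+\sigma(-x)$, replacing $\theta_j$ by $-\theta_j$ changes only the affine part $h_0$. After such replacements, the members of each near component satisfy
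$$\|\theta_j-(u,t)\|\le Q^{-6},\qquad0\le t\le T+1,\qquad\|\theta_j\|\le Q+3. \tag{14}$$

**Step 2: A line that isolates a near cluster.** Fix a near component $\mathcal C$. Draw $Z\sim\mathcal N(0,I_D-uu^\top)$, and put
$$z(s)=Z+(t+s)u,\qquad p_i(s)=\langle u_i,z(s)\rangle-t_i,\qquad\zeta=Q^{-11}.$$
For $j\in\mathcal C$, the slope $\langle u_j,u\rangle$ of $p_j$ is at least $1/2$. Let $s_j$ be its zero. We claim that some $Z$ satisfies all of the following:

- (a) $|s_j|\le1/2$ for all $j\in\mathcal C$;
- (b) $|p_i(s_j)|>\zeta$ for all $j\in\mathcal C$ and $i\notin\mathcal C$;
- (c) $\int_{-1}^1h(z(s))^2\,ds\le6Q^{-56}$.

For (a), write $p_j(0)=\langle u_j-u,Z+tu\rangle+t-t_j$. Then (14) gives $\mathbb E|p_j(0)|\le2Q^{-5}$. Since $|s_j|\le2|p_j(0)|$, Markov's inequality and a union bound show that (a) fails with probability at most $8Q^{-4}$.

For (b), let $\kappa=\langle u_i,u\rangle/\langle u_j,u\rangle$. The vector $u_i-\kappa u_j$ is orthogonal to $u$, so
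$$p_i(s_j)=p_i(s_j)-\kappa p_j(s_j)=\langle u_i-\kappa u_j,Z\rangle-(t_i-\kappa t_j).$$
This is Gaussian with second moment $\nu^2$, where $\nu=\|\theta_i-\kappa\theta_j\|$. As $u_i$ and $u_j$ are unit vectors, $\big||\kappa|-1\big|\le\nu$. As $i$ and $j$ are not linked,
$$Q^{-7}<\min_\pm\|\theta_i\pm\theta_j\|\le\nu(1+\|\theta_j\|)\le2Q\nu.$$
By Lemma B.2(3), each pair violates (b) with probability at most $8Q^{-3}$. So (b) fails with probability at most $8/Q$.

For (c), the standard normal density on $[t-1,t+1]$ is at least $(2\pi)^{-1/2}e^{-(T+2)^2/2}$. The expected integral is therefore at most $3Q^{-56}$, and (c) fails with probability at most $1/2$. The three failure probabilities sum to less than one, which proves the claim.

**Step 3: Near clusters cancel.** Fix such a $Z$. Convolve the indicator of the $\zeta/2$-neighborhood of $\{s_j:j\in\mathcal C\}$ with a fixed smooth probability density rescaled to $[-\zeta/2,\zeta/2]$. The result $\chi$ equals $1$ at each $s_j$, is supported within distance $\zeta$ of these points, and has $|\chi''|\le C\zeta^{-2}$.

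By (a), the support of $\chi$ lies in $(-1,1)$. Each $p_i$ is $1$-Lipschitz, so by (b) no $p_i$ with $i\notin\mathcal C$ vanishes on that support. Integrating by parts twice and using (c),
$$\Big|\sum_{j\in\mathcal C}c_j\langle u_j,u\rangle\Big|=\Big|\int h(z(s))\,\chi''(s)\,ds\Big|\le CQ^{22}Q^{-28}=CQ^{-6}. \tag{15}$$

Now let $\|z\|\le Q$. Then $\sigma(\langle u,z\rangle-t)\le Q$, and for $j\in\mathcal C$, (14) gives
$$\big|\sigma(\langle u_j,z\rangle-t_j)-\langle u_j,u\rangle\,\sigma(\langle u,z\rangle-t)\big|\le3Q^{-5}.$$
Sum over all near units, applying (15) to each of the at most $Q$ near components. Their total contribution is at most $3Q^{-4}+CQ^{-4}$. Thus
$$\Big|h(z)-h_0(z)-\sum_{j\in I}c_j\,\sigma(\langle u_j,z\rangle-t_j)\Big|\le CQ^{-4}\qquad(\|z\|\le Q). \tag{16}$$

**Step 4: The affine part is small.** For standard Gaussian $z$, each of the following events has probability at most $1/Q$:

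- $\|z\|>Q$, by Markov's inequality;
- $|h(z)|>Q^{-4}$, by Markov's inequality;
- some unit in $I$ is active, because $Qe^{-T^2/2}\le1/Q$.

By (16), $|h_0(z)|\le CQ^{-4}$ with probability at least $1/2$. Lemma B.2(3) then gives $\|h_0\|_2\le CQ^{-4}$. Hence $|h_0(z)|\le\|h_0\|_2\sqrt{1+\|z\|^2}\le CQ^{-3}$ for $\|z\|\le Q$. Substituting in (16) proves the lemma. □

### G.2. Proof of Theorem 3.4

Put $D=d_\perp$ and $z^\mu=Z^\perp(X^\mu)/\gamma_\psi$. The vector $Z^\perp(X)/\gamma_\psi$ is standard Gaussian. It is independent of $S^\star(X)$, because the two depend on orthogonal Gaussian coordinates. Work on $\mathcal E_\omega$ with $\eta=1/D$, so that $\omega\le C\sqrt{\log N}$.

**Upper bound on the gap.** The hypothesis $D/\ell\ge C\log N$ ensures $\sqrt{D/\ell}\ge15\omega$. Apply Proposition D.3 with the load (7) and $\kappa=\sqrt D$. It uses at most $W$ units. These fit the budget, with
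$$\alpha=\pm\|\delta\|_\infty D^{1/4},\qquad b=D^{1/4}(0,w_G)/\gamma_\psi,\qquad\tau=D^{1/4}.$$
The value of $T$ in that proposition is at least $\sqrt{D/\ell}-5\omega-1$. Therefore
$$\Delta_{F_m}(\mathcal T_{\rm split})\le B_\delta^2m^2D\exp\Big(-\tfrac12\big(\sqrt{D/\ell}-5\omega-1\big)^2\Big). \tag{17}$$

**Lower bound, Step 1: Normalization.** For $f\in\mathcal T_{\rm split}$, write $f-f^\star=g(S^\star,Z^\perp/\gamma_\psi)$. For each $s\in\mathbb R^r$,
$$g(s,z)=(\text{affine in }z)+\sum_jc_j\,\sigma\big(\langle u_j,z\rangle-t_j(s)\big),$$
where the sum is over the units whose residual weights are nonzero. The coefficients $c_j$ and the unit vectors $u_j$ do not depend on $s$. Put
$$Q=C_2N^2,\qquad T=\sqrt{D/\ell}+\omega+2\sqrt{\log Q}.$$
For a large constant $C_2$, this $Q$ is large enough for Lemma G.1 and exceeds $2/\delta_0$. It also bounds $W$, $D$, $T$, $\sum_j|c_j|$, every $\|z^\mu\|$, and the Lipschitz constant of $g$ in $s$.

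**Step 2: Freezing the rule coordinates.** Partition $[-N,N]^r$ into at most $N^{C_3}$ cubes of diameter at most $\delta_0/(2Q)$. Call a cube *heavy* if $S^\star(X)$ falls in it with probability at least $N^{-C_3-1}$.

Since $|\psi(x)|\le B_\psi|x|$, Gaussian moment bounds give $\mathbb E\|S^\star\|^2\le C$. A given fact thus misses all heavy cubes with probability at most $C/N^2+1/N$. With probability at least $1-C/D$, every $S^\star(X^\mu)$ lies in a heavy cube. This event does not depend on $f$ or $\delta$, and we assume it holds.

Suppose, for a contradiction, that some interpolant satisfies
$$\|f-f^\star\|_{L^2(P_X)}^2\le N^{-C_3-1}Q^{-56}e^{-(T+2)^2/2}. \tag{18}$$
Fix $\mu$. By independence, the left side is the mean of $\|g(S^\star,\cdot)\|_2^2$. So the cube of $S^\star(X^\mu)$ contains a point $s$ with
$$\|g(s,\cdot)\|_2^2\le Q^{-56}e^{-(T+2)^2/2}.$$
By interpolation and the Lipschitz bound, $\operatorname{sgn}(\delta_\mu)\,g(s,z^\mu)\ge\delta_0/2>1/Q$.

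Apply Lemma G.1 to $g(s,\cdot)$, after reversing the units with $t_j(s)<0$. Reversal leaves $c_j$ unchanged. Some term indexed by $I$ must be nonzero at $z^\mu$ and have the sign of $\delta_\mu$. We can therefore assign to each fact $\mu$ a unit $j$ with
$$\operatorname{sgn}c_j=\operatorname{sgn}\delta_\mu,\qquad|\langle u_j,z^\mu\rangle|\ge T. \tag{19}$$

**Step 3: Counting.** By (19), all facts assigned to one unit have the same sign. Some unit $j$ receives at least $\ell$ facts. This is clear for $\ell=1$. For $\ell>1$, the contrary would give $\lceil m_+/(\ell-1)\rceil+\lceil m_-/(\ell-1)\rceil\le W$, against (7).

Let $a_\mu=\operatorname{sgn}\langle u_j,z^\mu\rangle$ on $\ell$ of these facts, and $a_\mu=0$ elsewhere. By (19) and (12),
$$\ell T\le\langle u_j,\mathbf Za\rangle\le\sqrt{D\ell}+\omega\ell.$$
This contradicts the definition of $T$. So no interpolant satisfies (18), and
$$\Delta_{F_m}(\mathcal T_{\rm split})\ge N^{-C}\exp\Big(-\tfrac12\big(\sqrt{D/\ell}+C\sqrt{\log N}\big)^2\Big). \tag{20}$$

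Taking logarithms in (17) and (20), and using $D/\ell\ge C\log N$, gives (8). □

## H. Structural Deletability at Minimal Width

*Proof of Corollary 3.5.* Apply Proposition C.2 with $W=m$, so that $\Gamma=B^2$. By (11), $\vartheta\le M^{-3}$, and hence $m^2\vartheta\le1/M$.

Unit $\mu$ computes $\delta_\mu h_\mu$. Zeroing the output coefficients indexed by $\mathcal S$ leaves
$$f^\star+\sum_{\mu\notin\mathcal S}\delta_\mu h_\mu.$$
Since $h_\mu(X^\nu)=\mathbf 1\{\mu=\nu\}$, this predictor equals $f^\star(X^\nu)$ at each deleted fact and $\xi^\nu$ at each retained fact. Its excess risk is at most $\|\delta\|_\infty^2m^2\vartheta$, and it equals $f^\star$ when $\mathcal S=[m]$.

If all $\delta_\mu\ne0$, the $2^m$ deletion sets require $2^m$ different functions. Zeroing subsets of $W$ output coefficients produces at most $2^W$ functions, so $W\ge m$. □
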